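# Output Perturbation with Public Coins: Deterministic Privacy and Extraction under Negative Dependence

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rastogi, Hay, Miklau and Suciu proved that ε-indistinguishability is equivalent to privacy against a class of negatively correlated adversaries called $\mathcal{PTLM}$. Privacy against the whole class requires secret coin tosses. We show that secrecy is needed only against adversaries who already know almost the entire database.

Every ε-indistinguishable algorithm with a finite range and small enough ε can be simulated by a *deterministic* algorithm that is private, for every output, against every $\mathcal{PTLM}$ adversary whose entropy is at least polylogarithmic times $1/\epsilon^2$. The privacy parameter grows by a polylogarithmic factor. Here "polylogarithmic" refers to the number of possible tuples, the size of the range and $1/\epsilon$. The algorithm uses a random key of polynomial length. The key is public, and the adversary may choose a prior after reading it.

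The construction also gives deterministic randomness extractors, computed by polynomial-size circuits, for all sources with the stochastic covering property. These include all strongly Rayleigh measures. Polylogarithmic entropy suffices, and a constant fraction of it is extracted. The error is inverse polynomial in the entropy up to logarithmic factors, and we show that inverse polynomial error is unavoidable.

**Keywords:** adversarial privacy, output perturbation, negative dependence, randomness extractors, join queries

## 1. INTRODUCTION

Output perturbation protects a tuple by hiding the query answer behind noise that the adversary cannot see. Yet a realistic adversary is also uncertain about much of the database. It has long been asked whether this uncertainty can replace the secret noise [12, 3, 1]. The known positive answers concern particular queries, and assume independent or otherwise restricted data.

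Rastogi et al. [23] supply a natural class of adversaries for which to ask the question in general. They show that an algorithm is ε-indistinguishable [13] exactly when it is private against all planar, totally log-submodular ($\mathcal{PTLM}$) priors. They then propose to weaken the adversary by imposing numerical bounds within this class. We show that one mild bound, a lower bound on entropy, removes the need for secret randomness.

**Application: Network statistics that can be recomputed**

Suppose a curator releases the number of triangles in a social network. An auditor with access to the network should be able to recompute the released number, and privacy should not depend on the state of a random number generator staying secret. So we want the noise to be a published function of the network.

Two natural attempts run into trouble. The first reserves some of the possible tuples for generating noise and answers the query on the others. But a $\mathcal{PTLM}$ adversary may pair each reserved tuple with an unreserved one and know that exactly one tuple of each pair is present. The noise is then a function of the queried data.

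The second attempt hashes the whole database. The usual analysis is a union bound over the priors, and $\mathcal{PTLM}$ is far too large for that. Indeed, some $\mathcal{PTLM}$ prior noticeably biases even a truly random hash function (Theorem 2.8).

We make three contributions.

▶ We construct one function of the database that can serve as the coins of *every* sufficiently private algorithm with a given range size. Under every $\mathcal{PTLM}$ prior with enough entropy, each output keeps its probability up to a factor close to 1. Adversarial privacy follows.

▶ For connected subgraph queries, we obtain polylogarithmic error on every graph with all coins public. Privacy holds against the bounded adversaries of [23], provided the graph has at least $\mathrm{polylog}(m)/\epsilon^2$ edges, where $m$ is the number of nodes.

▶ We give what are, to our knowledge, the first deterministic extractors for the classes of stochastic covering sources and strongly Rayleigh sources. We also prove lower bounds on the error of extraction and on the entropy needed for privacy.

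The results are asymptotic. The powers of the logarithm are large, and we have not optimized them. The key is chosen at random rather than constructed explicitly.

Section 2 states the results. Section 3 proves the simulation and privacy theorems, Section 4 proves the others, and Section 5 discusses related work.

## 2. MAIN RESULTS

### 2.1 Background

There are $U$ possible tuples. An instance is a set of tuples, identified with a vector $x\in\{0,1\}^U$. We write $|x-x'|$ for Hamming distance and $x_B$ for the restriction of $x$ to a set $B$ of tuples. Logarithms are to base 2.

An *adversary*, or *source*, is a distribution $P$ on instances, and $X$ denotes a sample from it. A *pinning* of $P$ is $P$ conditioned on an event $X_B=b$ of positive probability. A tuple is *free* if its marginal probability is neither 0 nor 1.

We use the following description of $\mathcal{PTLM}$ [23, Prop. 3.10]. A distribution is $\mathcal{PTLM}$ iff all instances in its support have the same size and, in every pinning, each tuple is nonpositively correlated with each increasing event on the other tuples. Our positive results need only the stochastic covering property of Pemantle and Peres [21].

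**DEFINITION 2.1 (COVERING SOURCE).** *$P$ is a covering source if the following holds for every pinning $Q$ and every tuple $t$ that is free in $Q$. One can couple $X^1\sim Q(\cdot\mid t)$ and $X^0\sim Q(\cdot\mid\neg t)$ so that $X^0$ is obtained from $X^1$ by deleting $t$ and adding at most one other tuple.*

Every $\mathcal{PTLM}$ adversary is a covering source. Strassen's theorem [25] turns the correlation inequalities into a coupling with $X^1\setminus\{t\}\subseteq X^0$, and the sizes of these two sets differ by one. Every strongly Rayleigh measure [5] is also a covering source [21]. Examples are product measures, determinantal measures and random spanning trees.

Let $p_t=P(t)$ and $\mathrm{var}_t=p_t(1-p_t)$. The *uncertainty* of $P$ is
$$V(P)=\sum_t \mathrm{var}_t .$$
Put $u_t=\min(p_t,1-p_t)$, so that $\mathrm{var}_t\le u_t\le2\,\mathrm{var}_t$. The Shannon entropy satisfies $H(P)\le\sum_t u_t\log(e/u_t)$. By concavity,
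$$H(P)\le \max(2V(P),1)\,\log(eU). \tag{1}$$
So a lower bound on entropy gives a lower bound on uncertainty.

Let $A$ be a randomized algorithm with finite range $Y$, and write $\pi_x(y)=\Pr[A(x)=y]$. We call $A$ *$\epsilon_0$-smooth* on a set $\Omega$ of instances if
$$\pi_x(y)\le e^{\epsilon_0|x-x'|}\,\pi_{x'}(y)\qquad\text{for all }x,x'\in\Omega,\ y\in Y.$$
An algorithm is $\epsilon_0$-indistinguishable if replacing one tuple by another changes each $\pi_x(y)$ by a factor of at most $e^{\epsilon_0}$. Such an algorithm is $\epsilon_0$-smooth on the instances of any fixed size.

Following [23], an algorithm is *ε-adversarially private* with respect to a class of priors if $P(t\mid y)\le e^{\epsilon}P(t)$ for every $P$ in the class, every tuple $t$ and every possible output $y$.

### 2.2 Algorithm

Fix $N=2^\lambda\ge\max(U,|Y|,N_0)$, where $\lambda$ is an integer and $N_0$ is a large absolute constant. Fix an accuracy $\eta\in[1/N,1]$.

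We say that $A$ *has a floor* if $\pi_x(y)\ge N^{-2}$ for all $x$ and $y$. Any algorithm acquires a floor if its answer is replaced by a uniform one with probability $1/N$, a device also used in [23]. This preserves smoothness and indistinguishability.

The parameters of the construction are
$$d=\lambda^4,\qquad L=\lambda^6,\qquad \ell=4\lambda^2,\qquad \Lambda=N^{14},\qquad V_*=\lambda^{46}/\eta^2 .$$
Let $M$ be a power of two in $[\lambda^{17}/\eta,\,2\lambda^{17}/\eta]$, and let $W=6(d+1)M$. Let $\rho$ be a negative power of two with $L/200\le\rho V_*\le L/100$. The construction has four ingredients.

**Sketch.** Fix vectors $\phi_t\in\{\pm1\}^d$ with $|\langle\phi_s,\phi_t\rangle|\le\mu d$ for $s\ne t$, where $\mu=\lambda^{-5/4}$. Random vectors have this property with probability $1-o(1)$ by Hoeffding's inequality, and it is easy to check. The sketch of $x$ is $Z(x)=\sum_t x_t\phi_t$.

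**Grids.** For $j=0,\dots,d$, grid $j$ cuts $\mathbb R^d$ into half-open cubes of side $W$, called *cells*. Its walls lie at the coordinate values $6jM+W\mathbb Z$. Let $\mathrm{depth}_j(z)$ be the distance from $z$ to the nearest wall of grid $j$.

Each of the $d$ coordinates of $z$ is at distance less than $3M$ from the walls of at most one grid. Hence every point has depth at least $3M$ in some grid. Define the weight
$$w_j(x)=\min\{1,\ \max\{0,\ \mathrm{depth}_j(Z(x))/M-1\}\}.$$

**Waves.** Define $\mathrm{tri}:\mathbb Z_{2M}\to\{0,\dots,M-1\}$ by $\mathrm{tri}(k)=\min(k,\,2M-1-k)$ for $0\le k<2M$. This map is two-to-one, and it is 1-Lipschitz on the cycle. A *wave* is a function
$$f(x)=\big(\mathrm{tri}(\langle a_i,x\rangle+b_i)\big)_{i=1}^{\ell},\qquad a_i\in\{0,1\}^U,\quad b_i\in\mathbb Z_{2M}.$$
We identify a wave with its parameters and write $\mathcal F$ for the set of waves. For $\mathbf f=(f_0,\dots,f_d)\in\mathcal F^{d+1}$ define, coordinate by coordinate,
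$$G_{\mathbf f}(x)=\sum_{j=0}^d\lfloor w_j(x)f_j(x)\rfloor \bmod M\ \in\ \mathbb Z_M^{\ell}.$$

**Key.** The key $K$ consists of mutually independent hash functions $g_0,h_0,\dots,g_d,h_d$, each of them $\Lambda$-wise independent.

- The function $g_j$ is defined on the cells of grid $j$ that meet $\{-2N,\dots,2N\}^d$. Each of its values is a random set containing every tuple independently with probability $\rho$.
- The function $h_j$ is defined on $\{0,1\}^U$. Each of its values is a uniform element of $\mathcal F$.

Random polynomials over a binary field provide such functions with length and evaluation time polynomial in $N$.

---

**Algorithm 2.1** Deterministic simulation $A_K$ (**Inputs:** instance $x$, public key $K$)

1. For each $j$, let $c_j$ be the cell of grid $j$ containing $Z(x)$, and set $B_j=g_j(c_j)$.
2. For each $j$, set $f_j=h_j(x\cap B_j)$.
3. Turn each coordinate of $G_{\mathbf f}(x)$ into a bit by testing whether it is at least $M/2$. Group the $\ell$ bits into *coins* $r_1,\dots,r_\lambda\in\{0,\dots,N^4-1\}$.
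4. Regard $Y$ as a subset of $\{0,1\}^\lambda$. For $i=1,\dots,\lambda$, set $y_i=0$ if $r_i<N^4\,\pi_x(y_i=0\mid y_1,\dots,y_{i-1})$, and $y_i=1$ otherwise. Output $y$.

---

Only Step 4 depends on $A$. Given the probabilities $\pi_x(\cdot)$, the running time is polynomial in $N$.

The idea is as follows. The *seed* $x\cap B_j$ involves few uncertain tuples, and it selects a wave that varies slowly. By the covering property, learning the seed moves the database by only a few tuples, which hardly changes the wave. So the wave behaves as if it had been chosen independently of the data.

No fixed set $B_j$ would work, because the adversary might know $x_{B_j}$. We therefore let the sketch choose $B_j$. The weights turn a term off before its cell changes, so the adversary gains nothing by concentrating the prior near a wall.

#### 2.2.1 Utility

As in [23], utility holds for every input, with probability taken over the algorithm's randomness. Here that randomness is the key.

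**THEOREM 2.2 (UTILITY).** *If $A$ has a floor, then for every fixed $x$ the distribution of $A_K(x)$ over a random key is within total variation distance $1/N$ of that of $A(x)$.*

*Proof.* Some $j$ has $w_j(x)=1$. Given all the other hash functions, $f_j(x)$ is uniform, so the coins are uniform. The coins that produce $y$ form a product of $\lambda$ intervals. The length of the $i$-th interval is within 1 of $N^4\pi_x(y_i\mid y_{<i})$, which is at least $N^2$. Thus $y$ has probability at least $(1-N^{-2})^\lambda\pi_x(y)\ge(1-1/N)\pi_x(y)$. ∎

### 2.3 Adversarial Privacy

Section 3.3 defines *good* keys. The definition depends only on $U$, $N$ and $\eta$. Our main result says that one good key serves all algorithms and all priors at once.

**THEOREM 2.3 (SIMULATION).** *A random key is good with probability at least $1-2^{-N}$. Let $K$ be good. Let $A$ have a floor and be $(\eta/\lambda^{12})$-smooth on $\Omega$. Then for every covering source $P$ supported on $\Omega$ with $V(P)\ge\lambda^{46}/\eta^2$, and every $y\in Y$,*
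$$e^{-\eta}\ \le\ \frac{P(A_K(X)=y)}{\mathbb E_P\,\pi_X(y)}\ \le\ e^{\eta}.$$

The bound is multiplicative, so it gives privacy even for rare outputs.

**THEOREM 2.4 (PRIVACY).** *Let $3/N\le\epsilon\le1$, and let $K$ be good for $\eta=\epsilon/3$. Let $A$ have a floor and be $\epsilon/(3\lambda^{12})$-indistinguishable. Then the deterministic algorithm $A_K$ is ε-adversarially private with respect to all $\mathcal{PTLM}$ adversaries with*
$$V(P)\ge9\lambda^{46}/\epsilon^2+2.$$
*These include all $\mathcal{PTLM}$ adversaries with entropy at least $\lambda^{48}/\epsilon^2$. The bound $P(\neg t\mid y)\le e^\epsilon P(\neg t)$ holds as well.*

Such an adversary may know all but $\mathrm{polylog}(N)/\epsilon^2$ of the tuples, and the algorithm is not told which ones are unknown.

We next return to the setting of [23]. An adversary is *$(\delta,k)$-bounded* if at most $k$ tuples have probability 1 and all others have probability below $\delta$.

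**THEOREM 2.5 (SUBGRAPH QUERIES).** *Let $q$ count the embeddings of a fixed connected pattern with $v\ge2$ nodes in a directed graph on $m$ nodes. Let $m$ be large and $1/m\le\epsilon\le1$. There is a polynomial-time algorithm, deterministic given a public key, with the following properties.*

*(i) On every graph its error is $O(\log^{v+11}m/\epsilon)$, with probability at least $1-1/m$ over the key.*

*(ii) For all but a $2^{-m}$ fraction of keys, it is ε-adversarially private with respect to all $(\log m/m,\ \log m)$-bounded $\mathcal{PTLM}$ adversaries whose graphs have at least $C\log^{46}m/\epsilon^2$ edges.*

*The constants depend only on the pattern.*

### 2.4 Discussion

Table 1 compares these guarantees with earlier ones. The price of publishing the coins is a polylogarithmic factor in the noise, together with the exclusion of adversaries who have very little entropy.

**Table 1: Secret randomness and the adversaries covered.**

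| Approach | Secret coins | Adversaries | Releases |
|---|---|---|---|
| Indistinguishability [13] | yes | all of $\mathcal{PTLM}$ | general |
| Rastogi et al. [23] | yes | bounded $\mathcal{PTLM}$ | stable queries |
| Few coins [6, 16] | yes | as for differential privacy | counting queries |
| Noiseless privacy [12, 3, 1] | no | independent or restricted priors | particular queries |
| Theorem 2.4 | no | $\mathcal{PTLM}$ with entropy $\mathrm{polylog}/\epsilon^2$ | any $(\epsilon/\mathrm{polylog})$-indistinguishable algorithm with finite range |

The theorems cover a single release. Several queries must be combined into one algorithm $A$, because separate runs with the same key would reuse the same coins.

### 2.5 Adversarial Privacy and Extraction

Suppose $A$ ignores its input and returns $\lambda$ uniform bits. Then Theorem 2.3 says that $A_K$ is a deterministic extractor with a pointwise error bound. That bound lets us lengthen the output, which gives our second main result.

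**THEOREM 2.6 (EXTRACTION).** *Let $U$ be large and $\log^{48}U\le H\le U$. There is a function $\mathrm{Ext}:\{0,1\}^U\to\{0,1\}^{\lfloor H/2000\rfloor}$, computed by a circuit of size polynomial in $U$, with the following property. For every covering source with Shannon entropy at least $H$, the output is within total variation distance $\log^{24}U/\sqrt H$ of uniform.*

For many classes of sources, a random function extracts with exponentially small error. Here no function does, and a random function is much worse than ours.

**THEOREM 2.7 (LIMITS).** *Let $3\le r\le U/2$, and let $\mathcal P_r$ be the class of $\mathcal{PTLM}$ adversaries with $H(P)\ge r$ and $V(P)\ge r/3$.*

*(i) Every Boolean function takes one of its values with probability at least $\frac12+\frac1{4r+2}$ under some $P\in\mathcal P_r$.*

*(ii) Let $r\le n\le U-r$. If a deterministic algorithm is nonconstant on instances of size $n$ and is ε-adversarially private with respect to $\mathcal P_r$, then $e^\epsilon\ge1+\frac1{12r}$.*

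**THEOREM 2.8 (RANDOM HASHING).** *Let $U=2r$. With probability $1-o(1)$, a uniformly random Boolean function has bias $\Omega(1/\log r)$ under some $P\in\mathcal P_r$.*

In particular, the entropy threshold of Theorem 2.4 must grow at least linearly in $1/\epsilon$.

## 3. TECHNICAL RESULTS

All asymptotic notation in this section refers to $N\to\infty$, uniformly in the other data. A quantity is *negligible* if it is $N^{-\omega(1)}$.

### 3.1 Covering Sources

Pinnings of covering sources are covering sources. Let $x^*$ give each tuple its more likely value under $P$, and let $u(B)=\sum_{t\in B}u_t$.

**LEMMA 3.1 (BASIC PROPERTIES).** *Let $P$ be a covering source.*

*(a) For a free tuple $t$, we have $\mathbb E[X\mid t]-\mathbb E[X\mid\neg t]=\mathbf e_t-\kappa_t$. Here $\mathbf e_t$ is the unit vector, and $\kappa_t$ is nonnegative, vanishes at $t$ and has sum at most 1. For $s\ne t$,*
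$$\mathrm{var}_t\,\kappa_t(s)=-\mathrm{Cov}(X_s,X_t).$$
*Pinning one tuple changes $V$ by at most 2.*

*(b) Two pinnings $P(\cdot\mid X_B=b)$ and $P(\cdot\mid X_B=b')$ can be coupled so that the samples are always within distance $4|b-b'|$.*

*(c) For nonnegative functions $\alpha_t$,*
$$\mathbb E\prod_t\alpha_t(X_t)\le\prod_t\big(\mathbb E\,\alpha_t(X_t)^2\big)^{1/2}.$$

*Proof.* (a) Let $\kappa_t(s)$ be the probability that $s$ is the added tuple in Definition 2.1. Both formulas follow. Pinning $t$ changes the vector of marginals by $(X_t-p_t)(\mathbf e_t-\kappa_t)$, which has $\ell_1$ norm at most 2. The function $p(1-p)$ is 1-Lipschitz.

(b) A source is a mixture of its pinnings at one tuple, so it can be coupled with either of them within distance 2. First pin the tuples on which $b$ and $b'$ agree. Each of the two given distributions is then reached by $|b-b'|$ further single pins. Compose the couplings.

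(c) By (a), tuples are nonpositively correlated in every pinning. Pinning one tuple at a time gives, for every set $S$,
$$P(X_S\equiv1)\le\prod_{t\in S}p_t,\qquad P(X_S\equiv0)\le\prod_{t\in S}(1-p_t).$$
Separate the increasing $\alpha_t$ from the decreasing ones by Cauchy–Schwarz. In the first group, $\alpha_t^2$ is a nonnegative combination of $1$ and $X_t$. In the second, it is a nonnegative combination of $1$ and $1-X_t$. Expand each product and apply the two inequalities. ∎

Apply (c) to indicators, to $2^{|X_t-x_t^*|}$ and to $2^{-|X_t-x_t|}$. With Markov's inequality this gives, for all $B$, $b$, $x$ and $s$,
$$P(X_B=b)\le\prod_{t\in B}P(X_t=b_t)^{1/2}\le e^{-u(B)/2}, \tag{2}$$
$$P(|X_B-x^*_B|\ge s)\le2^{-s}e^{3u(B)/2}, \tag{3}$$
$$P(|X-x|\le s)\le2^{s}e^{-3V(P)/8}. \tag{4}$$

### 3.2 The Sketch Is Unpredictable

An adversary can make any one coordinate of the sketch constant. We show that the sketch as a whole cannot be confined to a few cells.

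**PROPOSITION 3.2 (SPREAD).** *If $P$ is a covering source with $V(P)\ge V_*$, then for every $z\in\mathbb R^d$ the probability $P(\|Z(X)-z\|_\infty\le W)$ is negligible.*

*Proof.* We reveal tuples in an order that moves the expected sketch almost orthogonally to its offset from $z$. Let $\psi_t=\phi_t/\sqrt d$. For a pinning $Q$ with marginals $q_t$, define
$$\chi=\sum_tq_t\psi_t-z/\sqrt d,\qquad \Gamma(Q)=\|\chi\|_2^2+V(Q)/8 .$$

*Choosing a tuple.* Suppose that $V=V(Q)\ge\lambda^3$, and take $\mathrm{var}_t$ and $\kappa_t$ with respect to $Q$. For free $t$, put $\mathbf v_t=\psi_t-\sum_s\kappa_t(s)\psi_s$. Then
$$\langle\mathbf v_t,\chi\rangle^2\le2\langle\psi_t,\chi\rangle^2+2\sum_s\kappa_t(s)\langle\psi_s,\chi\rangle^2 .$$
By Lemma 3.1(a) and the symmetry of covariance, $\sum_t\mathrm{var}_t\,\kappa_t(s)\le\mathrm{var}_s$. Therefore
$$\sum_t\mathrm{var}_t\langle\mathbf v_t,\chi\rangle^2\le4\sum_s\mathrm{var}_s\langle\psi_s,\chi\rangle^2 .$$

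The matrix $\sum_s\mathrm{var}_s\psi_s\psi_s^{\top}$ has the same nonzero eigenvalues as $(\langle\psi_t,\psi_s\rangle\mathrm{var}_s)_{t,s}$. The absolute row sums of the latter are at most $1+\mu V\le2\mu V$. So the right side above is at most $8\mu V\|\chi\|_2^2$, and some free $t$ satisfies
$$\langle\mathbf v_t,\chi\rangle^2\le8\mu\,\Gamma(Q).$$

*One step.* Reveal this tuple and let $\xi=X_t-q_t$. The vector of marginals moves by $\xi(\mathbf e_t-\kappa_t)$. Hence $\Gamma$ changes by $\alpha\xi+\beta\xi^2$, where
$$\alpha=2\langle\mathbf v_t,\chi\rangle+\tfrac18\langle\mathbf e_t-\kappa_t,\ \mathbf 1-2q\rangle,\qquad \beta=\|\mathbf v_t\|_2^2-\tfrac18\|\mathbf e_t-\kappa_t\|_2^2 .$$
We have $1-\mu\le\langle\mathbf v_t,\psi_t\rangle\le\|\mathbf v_t\|_2\le2$ and $\|\mathbf e_t-\kappa_t\|_2^2\le2$. Thus $1/4\le\beta\le4$. Since $\Gamma\ge\lambda^3/8$, we also have $\mu\Gamma\ge1$ and $\alpha^2=O(\mu\Gamma)$.

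The relative change $\tau=(\alpha\xi+\beta\xi^2)/\Gamma$ therefore satisfies
$$|\tau|=o(1/\lambda),\qquad\mathbb E\tau\ge\frac{\mathrm{var}_t}{4\Gamma},\qquad\mathbb E\tau^2=O\Big(\frac{\mu\,\mathrm{var}_t}{\Gamma}\Big).$$
Taylor's theorem gives $(1+\tau)^{-\lambda}\le1-\lambda\tau+\lambda^2\tau^2$. Since $\lambda\mu\to0$, it follows that $\mathbb E(1+\tau)^{-\lambda}\le1$. So the step does not increase the expectation of $\Gamma^{-\lambda}$.

*Conclusion.* Repeat until the uncertainty falls below $\lambda^3$, which takes at most $U$ steps. Let $Q$ be the final pinning. Then $\mathbb E\,\Gamma(Q)^{-\lambda}\le(V_*/8)^{-\lambda}$, and Markov's inequality gives
$$\Pr[\Gamma(Q)\le5W^2]\le(40W^2/V_*)^\lambda\le\lambda^{-\lambda},$$
because $W^2/V_*=O(\lambda^{-4})$. This is negligible.

If $\Gamma(Q)>5W^2$, then $\|\chi\|_2>2W$, so $\|\mathbb E_QZ-z\|_\infty>2W$. In that case $\|Z(X)-z\|_\infty\le W$ forces $\|X-q\|_1>W$. Then $X$ differs in at least $W-2\lambda^3$ places from the vector of more likely values under $Q$. By (3), this has $Q$-probability at most $2^{2\lambda^3-W}e^{3\lambda^3}$, which is negligible. ∎

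### 3.3 Good Keys

Put $D=8(d+1)L$ and $D'=3(d+1)D$. Suppose that $|x-x'|\le D$. Then $w_j(x)$ and $w_j(x')$ differ by at most $D/M$, and each coordinate of a wave differs by at most $D$. Each rounded product differs by at most $2D+1$. So for every *fixed* $\mathbf f$,
$$|x-x'|\le D\quad\Longrightarrow\quad\|G_{\mathbf f}(x)-G_{\mathbf f}(x')\|_\infty\le D', \tag{5}$$
where distance in $\mathbb Z_M$ is cyclic.

A *box* is a product of $\lambda$ nonempty intervals in $\{0,\dots,N^4-1\}$. For a box $E$, let $\hat E\subseteq\mathbb Z_M^\ell$ be the set of vectors whose coins lie in $E$. Define two sets, which we call *targets*:

- $\mathrm{out}(E)$ consists of the vectors within distance $D'$ of $\hat E$;
- $\mathrm{in}(E)$ consists of the vectors whose ball of radius $D'$ lies in $\hat E$.

There are at most $2^{8\lambda^2+1}$ targets. Write $\mathrm{vol}$ for the uniform measure. The set $\hat E$ is a disjoint union of cubes of side $M/2$. Hence the volumes of both targets lie between $(1-4D'/M)^\ell\,\mathrm{vol}\,E$ and $(1+4D'/M)^\ell\,\mathrm{vol}\,E$. Since $\ell D'/M=O(\eta/\lambda)$,
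$$\mathrm{vol}\,\mathrm{in}(E)=e^{\pm o(\eta)}\,\mathrm{vol}\,E,\qquad\mathrm{vol}\,\mathrm{out}(E)=e^{\pm o(\eta)}\,\mathrm{vol}\,E. \tag{6}$$

**DEFINITION 3.3 (TEST).** *A $j$-test consists of a distribution $Q$ and a target $T(x)$ for each $x$ in its support. We require that $w_j=1$ on the support of $Q$, and that $Q$ give mass at most $e^{-V_*/6}$ to each Hamming ball of radius $V_*/4$. The error of the test at $\mathbf f$ is*
$$\mathrm{err}(\mathbf f)=\mathbb E_{x\sim Q}\big[\mathbf 1\{G_{\mathbf f}(x)\in T(x)\}-\mathrm{vol}\,T(x)\big].$$

**DEFINITION 3.4 (GOOD KEY).** *A key is good if the following hold for every $j$.*

*(K1) Let $u\in[0,1/2]^U$ have sum in $[V_*,3V_*]$. Call a cell $c$ of grid $j$ balanced if $L/500\le u(g_j(c))\le L/10$. For every such $u$, fewer than $\Lambda$ cells in the domain of $g_j$ are unbalanced.*

*(K2) For every $j$-test and all centers $s_0^\circ,\dots,s_d^\circ\in\{0,1\}^U$, there is a set of fewer than $\Lambda$ exceptional strings with the following property. If $|s_i-s_i^\circ|\le L$ for all $i$, and $s_j$ is not exceptional, then*
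$$|\mathrm{err}(h_0(s_0),\dots,h_d(s_d))|\le N^{-5}.$$

There are too many tests for a direct union bound. The next proof replaces each test by a short sample from it.

**PROPOSITION 3.5 (MOST KEYS ARE GOOD).** *A random key is good with probability at least $1-2^{-N}$.*

*Proof.* For (K1), round $u$ down to multiples of $1/U$. This changes each $u(B)$ by at most 1 and leaves at most $(U+1)^U$ vectors. For a rounded vector, the weight of $g_j(c)$ has mean between $L/200-1$ and $3L/100$. By the Chernoff bound, it lies in $[L/500,L/11]$ except with probability $e^{-\Omega(L)}$.

The domain has at most $(5N)^d=e^{O(\lambda^5)}$ cells. By $\Lambda$-wise independence, the probability that $\Lambda$ of them fail is at most
$$\big((5N)^de^{-\Omega(L)}\big)^\Lambda\le2^{-\Lambda}.$$
A union bound over $j$ and the rounded vectors shows that (K1) fails with probability at most $2^{-N-1}$.

We prove (K2) in three steps.

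*A random wave passes a fixed test.* Let $|x-x'|>V_*/4$. For uniform $a\in\{0,1\}^U$, every nontrivial Fourier coefficient of $\langle a,x-x'\rangle\bmod 2M$ has modulus at most
$$\cos(\pi/2M)^{V_*/4}\le e^{-V_*/(4M^2)}\le e^{-\lambda^{12}/16}.$$
The shifts $b_i$ are uniform. So for a random wave $f$, the pair $(f(x),f(x'))$ has uniform marginals and is within total variation distance $\ell Me^{-\lambda^{12}/16}$ of uniform.

Fix a $j$-test and all $f_i$ with $i\ne j$. On the support of $Q$, the vector $G_{\mathbf f}(x)$ is $f_j(x)$ plus a fixed function of $x$. Expanding the square and separating close pairs from distant ones gives
$$\mathbb E_{f_j}\,\mathrm{err}(\mathbf f)^2\le e^{-V_*/6}+\ell Me^{-\lambda^{12}/16}.$$

Call $C\subseteq\mathcal F^{d+1}$ *$j$-thin* if, however the other coordinates are fixed, at most an $e^{-\lambda^{12}/20}$ fraction of the values of $f_j$ give a point of $C$. By Markov's inequality, the set $\{\mathbf f:|\mathrm{err}(\mathbf f)|>N^{-5}/3\}$ is $j$-thin.

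*Few thin sets suffice for all tests.* Draw $N^{12}$ independent pairs $(x,T(x))$ with $x\sim Q$. Let $\widehat{\mathrm{err}}$ be the empirical version of the error. We have $\log|\mathcal F^{d+1}|=O(\lambda^6N)$. By Hoeffding's inequality, some sample therefore satisfies $|\widehat{\mathrm{err}}-\mathrm{err}|\le N^{-5}/3$ at every $\mathbf f$.

For this sample, the set $C=\{\mathbf f:|\widehat{\mathrm{err}}(\mathbf f)|>2N^{-5}/3\}$ is $j$-thin and contains every $\mathbf f$ with $|\mathrm{err}(\mathbf f)|>N^{-5}$. The sample determines $C$ and is described by at most $2N^{13}$ bits. So a family of at most $2^{2N^{13}}$ $j$-thin sets covers the failures of all $j$-tests. This family does not depend on the key.

*The hash functions avoid each thin set.* Fix $j$, a set $C$ in the family, and the centers. A Hamming ball of radius $L$ has at most $(U+1)^L\le e^{\lambda^7}$ points. Condition on all $h_i$ with $i\ne j$.

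Call a wave $f$ *forbidden* if some choice of $s_i$ in the balls, for $i\ne j$, gives a point of $C$ with $f$ in position $j$ and $h_i(s_i)$ in each other position. The fraction of forbidden waves is at most $e^{d\lambda^7-\lambda^{12}/20}$.

Declare a string $s_j$ in the $j$-th ball exceptional if $h_j(s_j)$ is forbidden. The probability that there are at least $\Lambda$ exceptional strings is at most
$$\big(e^{(d+1)\lambda^7-\lambda^{12}/20}\big)^\Lambda\le2^{-\Lambda}.$$
There are at most $(d+1)2^{2N^{13}+(d+1)N}$ choices of $j$, $C$ and centers. Since $\Lambda=N^{14}$, (K2) fails with probability at most $2^{-N-1}$. ∎

### 3.4 Proof of the Simulation (Theorem 2.3)

Fix a good key, the algorithm $A$, the source $P$ and an output $y$.

**Step 1: Normalizing the uncertainty.** Reveal tuples one at a time as long as the uncertainty exceeds $V_*+2$. By Lemma 3.1(a), this expresses $P$ as a mixture of covering sources with uncertainty in $[V_*,V_*+2]$. The two desired inequalities are linear in $P$, so we may assume that $P$ is such a source.

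Then $V_*\le\sum_tu_t\le3V_*$, so (K1) applies to $u$. Also $M\le V_*\le U\le N$.

**Step 2: The coins that produce $y$.** For $x\in\Omega$, let $E(x)$ be the box of coins on which Step 4 of the algorithm returns $y$. Its $i$-th interval has length $(1\pm N^{-2})N^4\pi_x(y_i\mid y_{<i})$. This interval starts at the left end if $y_i=0$ and finishes at the right end if $y_i=1$. So the $i$-th intervals for different $x$ are nested.

Consider all instances of $\Omega$ within distance $D$ of $x$. Let $E^-(x)$ be the product of their shortest intervals and $E^+(x)$ the product of their longest. Put
$$T^-(x)=\mathrm{in}(E^-(x)),\qquad T^+(x)=\mathrm{out}(E^+(x)).$$

By smoothness, each conditional probability changes by a factor of at most $e^{2D\eta/\lambda^{12}}$ over distance $D$. There are $\lambda$ such factors, and $D=O(\lambda^{10})$. Together with (6), this gives
$$\mathrm{vol}\,T^\pm(x)=e^{\pm o(\eta)}\pi_x(y). \tag{7}$$
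By (5), for every $\mathbf f$ and all $x,x'\in\Omega$ with $|x-x'|\le D$,
$$G_{\mathbf f}(x')\in T^-(x')\ \Longrightarrow\ G_{\mathbf f}(x)\in\hat E(x)\ \Longrightarrow\ G_{\mathbf f}(x')\in T^+(x'). \tag{8}$$

**Step 3: A noisy sketch.** Conditioning on the cells could destroy the covering property. We instead condition on a noisy sketch, which is used only in the analysis.

Let $\Xi=Z(X)+\nu$. The coordinates of $\nu$ are independent integers, independent of $X$, with $\Pr[\nu_i=k]\propto e^{-|k|/\sigma}$ and $\sigma=\lambda^{15}/\eta$. Write $\omega_z(x)=\Pr[\Xi=z\mid X=x]$. Since $dD/\sigma=o(\eta)$,
$$|x-x'|\le D\quad\Longrightarrow\quad\omega_z(x)=e^{\pm o(\eta)}\omega_z(x'). \tag{9}$$

Call $z$ *regular* if it lies in $\{-2N,\dots,2N\}^d$ and all its $d+1$ cells are balanced. For regular $z$, let $B_j(z)$ be the value of $g_j$ on the cell of $z$. Let $\mathcal T_z$ be the set of instances that differ from $x^*$ in at most $L$ places within each $B_j(z)$.

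Let $\mathcal G$ be the event that $\|\nu\|_\infty<M$, that $\Xi$ is regular, and that $X\in\mathcal T_\Xi$. It fails with negligible probability, for three reasons.

- We have $\Pr[\|\nu\|_\infty\ge M]\le2de^{-M/\sigma}\le2de^{-\lambda^2}$.
- If $\|\nu\|_\infty<M$ and $\Xi$ is not regular, then $Z(X)$ is within distance $W$ of the center of an unbalanced cell. By (K1) there are fewer than $(d+1)\Lambda$ such cells, and Proposition 3.2 applies to each.
- For regular $z$, (3) gives $P(X\notin\mathcal T_z)\le(d+1)2^{-L}e^{3L/20}$. The sum over the at most $(5N)^d$ regular points is negligible.

For regular $z$, put $\mathbf f(z,x)=(h_j(x\cap B_j(z)))_{j=0}^d$. Suppose that $\|Z(x)-z\|_\infty<M$. In every grid with $w_j(x)>0$, the points $Z(x)$ and $z$ lie in the same cell. The other grids contribute zero. Thus $G_{\mathbf f(z,x)}(x)$ is the vector that the algorithm computes on $x$.

It follows that, up to a negligible additive error,
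$$P(A_K(X)=y)=\sum_{z\text{ regular}}S_z, \tag{10}$$
where
$$S_z=\mathbb E_P\big[\omega_z(X)\,\mathbf 1\{X\in\mathcal T_z\}\,\mathbf 1\{G_{\mathbf f(z,X)}(X)\in\hat E(X)\}\big].$$

**Step 4: Separating the seed from the data.** Fix a regular $z$ and let $B=\bigcup_jB_j(z)$. Both $\mathbf f(z,x)$ and membership in $\mathcal T_z$ depend only on $b=x_B$. Write $\mathbf f(b)$ for the former, and call $b$ *typical* if it has positive probability and gives membership in $\mathcal T_z$.

Two typical values differ in at most $2(d+1)L$ places. By Lemma 3.1(b), for each typical $b$ we can couple $P(\cdot\mid X_B=b)$ with $P(\cdot\mid\mathcal T_z)$ within distance $D$. Apply (8) and (9) along this coupling, with $\mathbf f(b)$ held fixed. We obtain
$$e^{-o(\eta)}S_z^-\le S_z\le e^{o(\eta)}S_z^+, \tag{11}$$
where
$$S_z^\pm=\sum_{b}P(X_B=b\mid\mathcal T_z)\ \mathbb E_{X'\sim P}\big[\omega_z(X')\,\mathbf 1\{X'\in\mathcal T_z\}\,\mathbf 1\{G_{\mathbf f(b)}(X')\in T^\pm(X')\}\big].$$
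In this expression $X'$ is independent of $b$.

**Step 5: Using the key.** Let $m_z=\Pr[\Xi=z,\ \mathcal G]$. When $m_z>0$, let $Q_z$ be the law of $X$ given this event, and put
$$a_z^\pm=\sum_bP(X_B=b\mid\mathcal T_z)\ Q_z\big\{x:G_{\mathbf f(b)}(x)\in T^\pm(x)\big\}.$$
Set $a_z^\pm=0$ when $m_z=0$. Then
$$0\le S_z^\pm-m_za_z^\pm\le\Pr[\Xi=z,\ \|\nu\|_\infty\ge M],$$
and the right side has a negligible sum over $z$. The regular points with $m_z<e^{-L}$ contribute at most $(5N)^de^{-L}$ to $\sum_zm_z$, which is also negligible.

Suppose that $m_z\ge e^{-L}$, and choose $j$ with $\mathrm{depth}_j(z)\ge3M$. Then $w_j=1$ on the support of $Q_z$. Moreover $Q_z\le e^LP$. By (4), each ball of radius $V_*/4$ has $Q_z$-mass at most $e^{L-V_*/5}\le e^{-V_*/6}$. So $(Q_z,T^+)$ and $(Q_z,T^-)$ are $j$-tests.

Apply (K2) to each of them, with centers $x^*\cap B_i(z)$. The cell of $z$ in grid $j$ is balanced, so by (2) each value of $X\cap B_j(z)$ has probability at most $e^{-L/1000}$. Given $\mathcal T_z$, this seed is therefore exceptional with probability at most $2\Lambda e^{-L/1000}$. Hence
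$$\big|a_z^\pm-\mathbb E_{Q_z}\mathrm{vol}\,T^\pm\big|\le2N^{-5}.$$

Now sum over $z$. We have $\sum_zm_z\,\mathbb E_{Q_z}\mathrm{vol}\,T^\pm=\mathbb E[\mathbf 1_{\mathcal G}\,\mathrm{vol}\,T^\pm(X)]$, and $\mathcal G$ fails with negligible probability. So
$$\Big|\sum_zS_z^\pm-\mathbb E_P\,\mathrm{vol}\,T^\pm(X)\Big|\le3N^{-5}.$$
Combining this with (7), (10) and (11) gives
$$P(A_K(X)=y)=e^{\pm o(\eta)}\,\mathbb E_P\pi_X(y)\pm O(N^{-5}).$$
Finally, $\mathbb E_P\pi_X(y)\ge N^{-2}$ and $\eta\ge1/N$. The additive term is thus an $o(\eta)$ fraction of the main term. This proves the theorem for $N\ge N_0$. ∎

### 3.5 Proof of Privacy (Theorem 2.4)

Let $\Omega$ consist of the instances whose size is the one prescribed by $P$. There is nothing to prove for a tuple that is not free, so let $t$ be free.

By Lemma 3.1(a), both $P(\cdot\mid t)$ and $P(\cdot\mid\neg t)$ have uncertainty at least $V_*$. They can be coupled within distance 2, so their expectations of $\pi_X(y)$ agree up to a factor $e^{2\eta/\lambda^{12}}\le e^\eta$. Applying Theorem 2.3 to both gives
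$$e^{-\epsilon}\le\frac{P(A_K(X)=y\mid t)}{P(A_K(X)=y\mid\neg t)}\le e^{\epsilon}.$$
Bayes' rule gives both posterior bounds. The statement about entropy follows from (1). ∎

## 4. EXTENSIONS

### 4.1 Subgraph Queries (Theorem 2.5)

Let $N$ be the least power of two that is at least $\max(6m^v,N_0)$. Put $\eta=\epsilon/6$ and $\Delta=C_1\log m$, for a large constant $C_1$.

Let the pattern have $k$ edges. In a graph of total degree at most $\Delta$ at every node, each edge lies in at most $S=k\lceil\Delta\rceil^{v-2}$ embeddings. So $q$ is $S$-Lipschitz on such graphs. In the manner of [4], extend it to all graphs by
$$\tilde q(x)=\min\{q(x')+S|x-x'|:\ x'\text{ has degree at most }\Delta\}.$$

Let $A$ add two-sided geometric noise of scale $S\lambda^{12}/\eta$ to $q$, clamp the result to $\{0,\dots,m^v\}$, and replace it by a uniform answer with probability $1/N$. Define $\tilde A$ in the same way from $\tilde q$. Our algorithm is $A_K$, and $\tilde A$ appears only in the analysis.

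Part (i) follows from Theorem 2.2, because the noise is $O(S\lambda^{12}\log m/\eta)$ except with probability $1/(2m)$.

For (ii), let $K$ be good and let $P$ be a bounded adversary whose graphs have $n$ edges. Then $V(P)\ge(n-\log m)/2$, which is at least $V_*+2$ if $C$ is large. The algorithm $\tilde A$ is $(\eta/\lambda^{12})$-smooth everywhere. So the argument of Section 3.5 gives
$$P(\tilde A_K=y\mid t)\le e^{\epsilon/2}P(\tilde A_K=y).$$
By Theorem 2.3, both probabilities here are at least $N^{-2}/e$.

Conditioning on $t$ does not increase any other marginal. So every node has expected degree $O(\log m)$ under both $P$ and $P(\cdot\mid t)$. Apply Lemma 3.1(c) with $\alpha_s=2^{X_s}$ for the edges $s$ at a node. It shows that the maximum degree exceeds $\Delta$ with probability at most $m^{O(1)}2^{-\Delta}\le N^{-4}$.

Outside this event $A_K=\tilde A_K$. Hence the likelihood ratio for $A_K$ is at most $e^{\epsilon/2}(1+O(N^{-2}))\le e^\epsilon$. ∎

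### 4.2 Extracting a Constant Fraction (Theorem 2.6)

We recycle a short output as a seed, following Gabizon, Raz and Shaltiel [15]. That method normally needs a very small additive error, which Theorem 2.7 rules out. The multiplicative bound of Theorem 2.3 takes its place.

We use the seeded extractor of [17]. It is a polynomial-time function of a $U$-bit source and an independent uniform seed of $O(\log U)$ bits. For sources of min-entropy at least a given $k$, it outputs $\lfloor k/2\rfloor$ bits within distance $1/U$ of uniform. We take $k=\lfloor H/512\rfloor-1$.

Choose $\lambda=\Theta(\log U)$ large enough that $\lambda$ bits hold two strings:

- a string $\tau$ describing a pairwise independent random set $T_\tau$ of tuples, of density $1/64$;
- a seed $s$ for the seeded extractor.

Set $\eta=(8\lambda^{47}/H)^{1/2}$, which lies in $[1/N,1]$. By (1), $V=V(P)\ge H/(4\lambda)=2V_*$.

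Let $A$ return $\lambda$ uniform bits, and fix a good key. On input $x$, compute $(\tau,s)=A_K(x)$. Apply the seeded extractor to $x\cap T_\tau$ with seed $s$, and keep $\lfloor H/2000\rfloor$ bits.

Call a pair $(\tau,b)$ *useful* if
$$0<P(X_{T_\tau}=b)\le2^{-H/512}\qquad\text{and}\qquad V\big(P(\cdot\mid X_{T_\tau}=b)\big)\ge V_*.$$

In the *ideal* experiment, $(\tau,s)$ is uniform and independent of $X$, and $b=X_{T_\tau}$. We claim that the pair is then useful except with probability $O(\lambda/H)$. We use the bound
$$\mathrm{Var}\sum_t\alpha_t(X_t)\le2\sum_t\mathrm{Var}\,\alpha_t(X_t),$$
which follows from negative correlation by separating increasing from decreasing terms.

*Uncertainty.* Write $T=T_\tau$. The mean of $u(T)$ is at most $V/32$, and its variance is at most $V$. Given $T$, the distance $|b-x^*_T|$ has mean $u(T)$ and variance at most $2V$. By Chebyshev's inequality, both quantities are at most $V/16$ except with probability $O(1/V)$.

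In that case, average Lemma 3.1(b) over $b'\sim X_T$. Pinning to $b$ moves the marginals by at most $4(|b-x_T^*|+u(T))\le V/2$ in $\ell_1$. The remaining uncertainty is at least $V/2\ge V_*$.

*Probability.* Let $J_t$ be the logarithm of the reciprocal probability of the observed value of $X_t$. Let $\Sigma=\sum_t\mathbb EJ_t\ge H$. Splitting at $J_t=2\log U$ gives $\sum_t\mathbb EJ_t^2=O(\Sigma\log U)$.

Apply Chebyshev's inequality first over $T$ and then over $X$. It shows that $\sum_{t\in T}J_t\ge\Sigma/256$ except with probability $O(\log U/H)$. The first inequality of (2) then gives $P(X_T=b)\le2^{-H/512}$. This proves the claim.

For a useful pair, Theorem 2.3 applies to the pinning $X_{T_\tau}=b$. So for every $s$,
$$P\big(A_K(X)=(\tau,s),\ X_{T_\tau}=b\big)\ge e^{-\eta}\,2^{-\lambda}\,P(X_{T_\tau}=b).$$
The real law of $(\tau,s,b)$ is therefore within distance $\eta+O(\lambda/H)$ of the ideal law.

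In the ideal experiment, consider any $\tau$ for which the pair is useful with probability at least $1/2$. Conditioned on usefulness, $b$ has min-entropy at least $k$ and is independent of $s$. Hence the ideal output is within $1/U+O(\lambda/H)$ of uniform. The total error is $O(\lambda^{23.5}/\sqrt H)$, which is at most $\log^{24}U/\sqrt H$ for large $U$. ∎

### 4.3 Limits (Theorems 2.7 and 2.8)

We use the Feder–Mihail lemma [14], in its form for general measures [18]. Suppose a distribution lives on instances of one size, and every pair of tuples is nonpositively correlated in every pinning. Then in every pinning each tuple is nonpositively correlated with every increasing event on the others. Such a distribution is therefore $\mathcal{PTLM}$.

Choose a set of $2r$ tuples and fix the status of all other tuples. Give each $r$-element subset a weight in $[1,2]$, and let $P$ be proportional to the weights. The $2r$ marginals lie in $[1/3,2/3]$, so $V(P)\ge r/3$. Also $H(P)\ge\log\binom{2r}{r}-1\ge r$.

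Consider a pinning that leaves $a$ tuples to be included and $a'$ to be excluded, and take two unpinned tuples. If $\min(a,a')\le1$, they cannot be positively correlated. Otherwise, the numbers of instances with each of the four patterns on the two tuples satisfy
$$\frac{n_{11}n_{00}}{n_{10}n_{01}}=\Big(1-\frac1a\Big)\Big(1-\frac1{a'}\Big)\le\Big(1-\frac1r\Big)^2. \tag{12}$$
Weights in $[1,1+1/r]$ multiply this ratio by at most $(1+1/r)^2$, which keeps it below 1. So *every* choice of weights in $[1,1+1/r]$ gives an adversary in $\mathcal P_r$.

*Proof of Theorem 2.7.* For (i), give weight $1+1/r$ to the instances with the more common value, and weight 1 to the others.

For (ii), take two instances of size $n$ that differ by one replacement and have different outputs. Choose the $2r$ tuples and the fixed part so that both instances are in the support. Under the uniform prior $P_0$, some output $y$ has $0<P_0(y)\le1/2$. Some $t$ among the $2r$ tuples has $P_0(t\mid y)\ge1/2=P_0(t)$.

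If $P_0(t\mid y)\ge0.6$, then $e^\epsilon\ge1.2$. Otherwise $P_0(t,y)\le0.3$. In that case put $\beta=1/r$, give weight $1+\beta$ to the instances that contain $t$ and have output $y$, and give weight 1 to the others. Then
$$\frac{P(t\mid y)}{P(t)}\ge\frac{(1+\beta)(1+0.3\beta)}{(1+0.5\beta)(1+0.6\beta)}\ge1+\frac{\beta}{12}.\qquad∎$$

*Proof of Theorem 2.8.* Let $F$ be the random $\{0,1\}$-valued function. Use the weights $1+\beta F$ with $\beta=1/(40\log r)$.

If $\min(a,a')\le20\log r$, the weighted version of the ratio in (12) is at most $e^{2\beta-1/(20\log r)}\le1$.

Otherwise each of the four patterns has at least $2^{\min(a,a')-2}\ge r^{20}/4$ instances. There are at most $3^{2r}$ pinnings. By Hoeffding's inequality, with probability $1-o(1)$ the average of $F$ is within $r^{-2}$ of $1/2$ on every pinning that has this many instances. The weighted ratio is then at most $(1-1/r)^2(1+2r^{-2})^2\le1$.

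Thus $P\in\mathcal P_r$, and $P(F=1)=1/2+\Omega(\beta)$. ∎

## 5. DISCUSSION & RELATED WORK

### 5.1 Recap

Under a $\mathcal{PTLM}$ prior, learning one tuple moves the database by at most one replacement. This explains why indistinguishability protects against such adversaries. We have shown that the same property lets the database supply its own noise. It separates a small seed from the rest of the data (Section 3.4), and it makes the location of that seed unpredictable (Proposition 3.2). Both effects need only polylogarithmic entropy when the accuracy is constant.

### 5.2 Related Privacy Results

Deriving noise from the records goes back at least to Denning's random sample queries [10]. Duan [12], Bhaskar et al. [3] and Bassily et al. [1] prove formal guarantees for exact answers when the adversary is uncertain. They analyze particular queries, such as sums and histograms, under restricted priors. Our answers are perturbed, but our result covers every sufficiently private algorithm with a finite range and every $\mathcal{PTLM}$ prior with enough entropy.

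Canonne, Su and Vadhan [6] and Ghentiyala [16] reduce the number of random bits needed for differentially private counting. Those bits remain secret, as they must. Dodis et al. [11] obtain differential privacy from an imperfect secret source that is separate from the data. Their consistent sampling, in which neighboring inputs use nearly the same set of coins for an output, is the idea behind Step 4 of our algorithm.

**Other Related Work.** Santha and Vazirani [24] showed that mild dependence can make deterministic extraction impossible. Extractors are known for bit-fixing sources [20, 15], small-space and independent-block sources [19], and sums of independent sources [8]. Trevisan and Vadhan [26] use limited-independence hashing and a union bound to obtain non-uniform extractors for efficiently samplable sources. That argument already handles families with few parameters, such as determinantal measures, with smaller error than ours. Theorems 2.7 and 2.8 show that it cannot do the same for $\mathcal{PTLM}$. We use its hashing step in Proposition 3.5.

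Several other ingredients have precedents. Tolerating a few adversarial changes is the principle of resilient functions [2]. Our waves resemble the cycle walks of [20] and random Fourier features [22]. Diagonally shifted grids are used in [7]. Analyzing a distribution through a martingale of pinnings is the viewpoint of localization schemes [9].

### 5.3 Open Questions and Future Work

We do not know how to construct a good key explicitly. The best extraction error lies between roughly $1/H$ and $1/\sqrt H$, and the entropy needed for privacy lies between roughly $1/\epsilon$ and $1/\epsilon^2$. We also do not know whether the polylogarithmic loss in the privacy parameter is necessary. Finally, our running time is polynomial in the size of the range, so answering many queries efficiently remains open.
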